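# Recoverability with a Latent Cause of Missingness: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a joint distribution can be recovered from incomplete data if the missingness mechanisms share an unobserved cause. Mohan, Pearl and Tian proved that, without such a cause and without edges between mechanisms, the joint is recoverable exactly when no variable causes its own missingness. We show that their condition remains sufficient, for almost every distribution, when all mechanisms share a latent parent with exponentially many states. The latent variable may also be a cause of all but logarithmically many of the variables. For $n$ partially observed variables with $s$ states each, it may carry $n/s-O(\sqrt{n\log n})$ bits, and the leading term is best possible. We also extend the result to graphs with edges between mechanisms.

## 1 Introduction

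Entries of a record seldom go missing independently. A tired respondent skips many questions, a clinic has its own habits of ordering tests, and a weak battery silences several sensors. The responsible factor is usually not recorded. It may also affect the quantities being measured, and these may in turn affect one another's missingness. When all of this happens together, the standard graphical criteria offer no way of removing the bias.

### 1.1 Existing Results on Recoverability

Mohan, Pearl and Tian [9, Theorem 2] consider missingness graphs in which the indicators $R_i$ have no latent parents and no edges between them. They prove that $P(V)$ is recoverable if and only if there is no *self-censoring* edge $V_i\to R_i$. We call this the MPT theorem.

Later work allows some latent parents [8, 15] and edges between indicators [2, 5]. Nabi, Bhattacharya and Shpitser [10] settle the problem for the full law $P(V,R)$: it is recoverable if and only if no $V_i$ is joined to $R_i$ by an edge or by a path of colliders. If one latent variable $U$ points to all indicators, then any edge $V_j\to R_i$ from a partially observed variable violates this criterion. The counterexamples in that theory are specially chosen distributions, and the size of $U$ plays no role.

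Tikka and Karvanen [16] use the numbers of categories of the variables to obtain identification despite *colluders* $V_j\to R_i\leftarrow R_j$. Xie, Xue and Wang [17] study identification in deep generative models under a no-self-censoring assumption that is conditional on latent variables. In the model considered here, that kind of assumption is not enough by itself (Example 1 and Theorem 3).

Allman, Matias and Rhodes [1] prove generic identifiability of latent class models from Kruskal's theorem. Their method needs observed variables that are independent given the class. Our indicators are independent only given the class and their parents, and the parents are themselves missing.

Two questions therefore arise. Does the MPT theorem survive a latent parent once exceptional distributions are set aside? If so, how many states may that parent have? Section 2 describes the model. Section 3 answers both questions, and Section 4 concludes. The longer proofs are in the Appendix.

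## 2 Graphical Representation of Latent Missingness

### 2.1 Missingness Graphs with a Latent Class

Let $V=V_o\cup V_m$, where $V_o$ is fully observed and $V_m=\{V_1,\dots,V_n\}$ is partially observed. Every variable has finitely many states, and at least two. The variable $V_i$ has $s_i\le s$ states and is recorded exactly when $R_i=0$. Proxy variables are left implicit.

In a **$k$-class $m$-graph** $G$, the variables $V$ form a complete DAG, so $P(V)$ is unrestricted. A latent variable $U$ with $k$ states has a parent set $Y\subseteq V$, possibly empty, and points to every indicator. The remaining parents of $R_i$ are $Pa_i\subseteq V\cup R$. The compatible distributions are

$$P_\theta(v,u,r)=p(v)\,w(u\mid y)\prod_{i=1}^n\pi_i(r_i\mid pa_i,u),\qquad \theta=(p,w,\pi).\tag{1}$$

The same model results if $U$ is a parent of the variables in $Y$ and these come first in the DAG on $V$. Thus $U$ may confound a variable with its own indicator.

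Put $F_i=\{i\}\cup\{j:R_j\in Pa_i\}$ and

$$d=\max_i|F_i|,\qquad B=(2ns)^d,\qquad \mu=\sum_{i=1}^n\frac1{s_i}.$$

There are no edges between indicators exactly when $d=1$. The graph has no self-censoring edge and no colluder exactly when $V_j\notin Pa_i$ for all $i$ and all $j\in F_i$.

### 2.2 Observed Distributions and Generic Parameters

We identify a pattern $r$ with the set $M=\{i:r_i=1\}$, and write $v_{-M}$ for $v$ without the coordinates in $M$. For any function $Q(v,r)$ define

$$(\mathcal OQ)(M,v_{-M})=\sum_{v_M}Q(v,M).$$

The observed distribution is $\Phi(\theta)=\mathcal OP_\theta$, where $u$ has been summed out of (1).

We call $\theta$ **generic** if its free coordinates are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic. We use the following *rank principle* repeatedly: a matrix whose entries are polynomials in $\theta$ with rational coefficients attains its largest rank at every generic $\theta$.

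## 3 Recoverability

**Definition 1** (Generic recoverability). *A relation is recoverable at $\theta$ if it takes the same value at every parameter $\theta'$ of $G$ with $\Phi(\theta')=\Phi(\theta)$. It is generically recoverable if it is recoverable at every generic $\theta$.*

The competing parameter $\theta'$ is arbitrary and may have zero entries. The parameter space is compact. Hence, when $P(V,R)$ is recoverable at $\theta$, fitting $\Phi$ to the observed frequencies by minimum distance estimates it consistently.

Two examples show which restrictions cannot be avoided.

**Example 1** (Some distributions must be excluded). Let $V_1,V_2,U$ be independent uniform signs, and for $0<\epsilon<1$ set

$$P(R_1=0\mid v,u)=\tfrac12(1+\epsilon uv_2),\qquad P(R_2=0\mid v,u)=\tfrac12(1+\epsilon uv_1).$$

The same observed distribution arises from $p'(v)=(1+\epsilon^2v_1v_2)/4$ with fair coins as indicators. Adding independent variables extends the example to every $n$. So already for $k=2$, the MPT condition cannot give recoverability at all distributions.

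**Example 2** ($Y$ cannot be all of $V$). Let $Y=V$, $k\ge2$ and $Pa_i=\emptyset$. Choose $\chi(v)\not\equiv0$ that sums to zero along every coordinate. At a generic $\theta$ there are numbers $c_u$ with $\sum_uc_uP(R=0\mid u)=0$ and $\sum_uc_u\neq0$. Adding $\epsilon c_u\chi(v)$ to $P(v,u)$ changes $P(V)$ and leaves the observed distribution unchanged.

### 3.1 Conditions for Recoverability

Our positive results assume

$$\log_2k\le\mu-4\sqrt{\mu\ln B}\qquad\text{and}\qquad |V_m\setminus Y|\ge4\log_2B.\tag{2}$$

When $Y=\emptyset$, the first inequality implies the second.

**Theorem 1** (Recoverability of the joint with a latent parent). *Let $G$ be a $k$-class $m$-graph that has no edges between indicators and satisfies (2). If no $V_i$ is a parent of $R_i$, then $P(V,R)$, and hence $P(V)$, is generically recoverable.*

No sparsity is assumed: each indicator may depend on all the other variables. With 1000 partially observed binary variables, $U$ may have $2^{242}$ states and be a cause of 952 of them.

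The proof rests on three lemmas. Put $t=\mu-3\sqrt{\mu\ln B}$. Condition (2) gives $\sqrt{\mu\ln B}\ge4\ln B\ge2\log_2B+1$, and therefore

$$kB^2\le2^{t-1},\qquad t\le n/2.\tag{3}$$

In proving the positive results we drop the constraint $\sum_vp(v)=1$. This is harmless: multiplying both $p$ and a competing $p'$ by a positive number transcendental over $\mathbb Q(\theta)$ makes $\theta$ generic in the enlarged parameter space.

Let $\delta_v$ be the indicator function of $v$. Consider the directions $\dot\theta$ whose effect on the data can be imitated by changing $P(v,\cdot)$ alone:

$$\mathcal K_v(\theta)=\big\{(\dot\theta,\xi):\ d\Phi_\theta(\dot\theta)=\mathcal O(\delta_v\otimes\xi)\big\}.$$

Here $\xi$ is a function of $r$, and it is determined by $\dot\theta$. At a positive $\theta$, the direction $\dot\theta$ is in turn determined by its *score*, the derivative of $\log P_\theta(v,u,r)$ along $\dot\theta$.

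The first lemma turns a global question into a linear one. Comparing the tangent spaces at two preimages is a standard idea in tensor identifiability [3].

**Lemma 1.** *Let $\theta$ be generic and $\Phi(\theta')=\Phi(\theta)$. For every $v$ there is a $\dot\theta$ with $(\dot\theta,P_{\theta'}(v,\cdot))\in\mathcal K_v(\theta)$.*

Proof: See Appendix 5.1.

The second lemma is in the spirit of the non-defectivity bounds of [14].

**Lemma 2.** *Let $S_1,\dots,S_k\subseteq(\mathbb R^2)^{\otimes m}$ be subspaces of dimension at most $B$, where $kB^2\le2^m$. There are maps $g_u$, each a tensor product of $2\times2$ matrices arbitrarily close to the identity, such that the sum of the spaces $g_uS_u$ is direct.*

Proof: See Appendix 5.2.

The third lemma is the main step. For $C\subseteq[n]$ write $r_C=\prod_{i\in C}r_i$.

**Lemma 3.** *Assume (2). There is a positive parameter $\theta_0$, with $\pi_i(r_i\mid pa_i,u)=a_{iu}(r_i)$ not depending on $pa_i$, that has the following property in every graph with the given $V,Y,k,d$ and without self-censoring edges or colluders. For every $v^*$, the score of each element of $\mathcal K_{v^*}(\theta_0)$ has the form*

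$$\sum_{|C|\le d}\lambda_C\,\mathbf 1[v_{-C}=v^*_{-C}]\,\frac{r_C}{\prod_{i\in C}a_{iu}(1)}\tag{4}$$

*for some real numbers $\lambda_C$.*

Proof: See Appendix 5.4.

*Proof of Theorem 1.* Let $\theta$ be generic and $\Phi(\theta')=\Phi(\theta)$. Write $P=P_\theta$ and $P'=P_{\theta'}$, and fix $v$.

**Step 1: $P'(v,\cdot)$ is determined up to $n$ numbers.** Let $G^+$ be the graph with $Pa_i=V\setminus\{V_i\}$ for all $i$. Parameters and directions of $G$ are also parameters and directions of $G^+$. We compute $\mathcal K_v(\theta)$ in $G^+$.

Let $L_i$ be the set of all $v'$ that agree with $v$ outside coordinate $i$. Define

$$\eta_{iu}(r)=r_i\sum_{v'\in L_i}P(v',u)\prod_{j\ne i}\pi_j(r_j\mid v',u),\qquad \eta_i=\sum_u\eta_{iu}.$$

Scaling $p(v)$ gives an element of $\mathcal K_v(\theta)$ with $\xi=P(v,\cdot)$.

For each $i$, take $\dot p=p$ on $L_i$ and $\dot\pi_i(r_i\mid v_{-i},u)=r_i-\pi_i(r_i\mid v_{-i},u)$, with all other components zero. The score is $\mathbf 1_{L_i}\,r_i/\pi_i(1\mid v_{-i},u)$, which vanishes whenever $V_i$ is recorded. This direction therefore belongs to $\mathcal K_v(\theta)$, with $\xi=\eta_i$.

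These $n+1$ elements have linearly independent scores. Lemma 3 gives $\dim\mathcal K_v(\theta_0)\le n+1$ in $G^+$. Since $\theta_0$ is a parameter of $G$, the rank principle gives $\dim\mathcal K_v(\theta)\le n+1$. So these elements span $\mathcal K_v(\theta)$, and Lemma 1 yields

$$P'(v,\cdot)=P(v,\cdot)+\sum_{l=1}^n x_l(v)\,\eta_l.\tag{5}$$

The coefficient of $P(v,\cdot)$ is $1$ because $P'(v,0)=P(v,0)>0$ and $\eta_l(0)=0$.

Let $e_i$ be the pattern in which only $V_i$ is missing. Then $\eta_l(e_i)=0$ for $l\ne i$, while $\eta_i(e_i)$ is positive and does not depend on $v_i$. Equality of the observed distributions at $e_i$ gives

$$\sum_{v_i}x_i(v)=0.\tag{6}$$

**Step 2: the classes separate.** Put $Q_u=P(v,u,\cdot)+\sum_lx_l(v)\eta_{lu}$, so that $P'(v,\cdot)=\sum_uQ_u$. Fix $i$, and split $[n]\setminus\{i\}$ into sets $I,J$ of size at least $t-1$, as (3) permits.

Let $S_u^I$ be the span, over $l\in[n]$ and $v'\in L_l$, of the tensors $\bigotimes_{j\in I}\pi_j(\cdot\mid v',u)$ in which factor $l$, if present, is replaced by an arbitrary vector. Its dimension is at most $2ns=B$.

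Apply the matrices supplied by Lemma 2 to the vectors $\pi_j(\cdot\mid pa_j,u)$ and renormalize them. This gives another parameter of $G$, at which $S_u^I$ becomes $g_uS_u^I$ and the sum of these spaces is direct. By the rank principle, $\sum_uS_u^I$ is direct at $\theta$ too. The same holds for $J$.

For $b=0,1$, regard the restriction of $Q_u$ to $r_i=b$ as a matrix $Q_u^b$ with rows $r_I$ and columns $r_J$. Its column space lies in $S_u^I$ and its row space in $S_u^J$. In suitable bases, $T^b=\sum_uQ_u^b$ is thus block diagonal with blocks $Q_u^b$. Since $Q_u(0)>0$ for every $u$, we have $\operatorname{rank}T^0\ge k$.

**Step 3: the numbers $x_i$ vanish.** We compare the two slices as in Jennrich's method [6]. Factorization (1) for $\theta'$ gives $T^b=AD^b\Gamma^{\top}$, where $A$ and $\Gamma$ have $k$ columns and $D^b$ is diagonal with entries $P'(v,u)\pi_i'(b\mid v,u)$.

Hence $A$, $\Gamma$, $D^0$ and $T^0$ all have rank $k$, and each $Q_u^0$ has rank one. The column and row spaces of $T^1$ lie in those of $T^0$. By the block structure, $Q_u^1=\omega_uQ_u^0$ for some numbers $\omega_u$.

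Let $o_u=\pi_i(1\mid v,u)/\pi_i(0\mid v,u)$, and define $o_u'$ likewise. There is a unique linear map $\Lambda$ on the column space of $T^0$ with $\Lambda T^0=T^1$. It has matrix $\operatorname{diag}(\omega_u)$ in one basis and $\operatorname{diag}(o'_u)$ in another. Taking traces and using $\omega_u=Q_u(e_i)/Q_u(0)$, we get

$$\sum_uo'_u-\sum_uo_u=x_i(v)\sum_u\frac{\eta_{iu}(e_i)}{P(v,u,0)}.$$

The left side does not depend on $v_i$, because $V_i\notin Pa_i$. The last sum is positive. So the sign of $x_i(v)$ does not depend on $v_i$, and (6) forces $x_i(v)=0$. By (5), $P'(v,\cdot)=P(v,\cdot)$. $\square$

The other structural hypothesis of the MPT theorem can be relaxed at the same time.

**Theorem 2** (Edges between indicators). *Let $G$ be a $k$-class $m$-graph that satisfies (2) and has no self-censoring edge and no colluder. Suppose that for each $i$, some variable of $V$ outside $\{V_j:j\in F_i\}$ is not a parent of $R_i$. Then $P(V,R)$ is generically recoverable.*

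*Proof.* Expand a score at $\theta_0$ in the monomials $r_C$. For $C\ne\emptyset$, the coefficient of $r_C$ is a sum of terms coming from those $\pi_i$ with $C\subseteq F_i$. By hypothesis, each term ignores some variable outside $C$.

Centering with respect to every variable outside $C$ annihilates such a sum, but it does not annihilate $\mathbf 1[v_{-C}=v^*_{-C}]$. Hence $\lambda_C=0$ in (4) for all $C\neq\emptyset$, and $\dim\mathcal K_{v^*}(\theta_0)\le1$.

By the rank principle, at a generic $\theta$ the space $\mathcal K_{v^*}(\theta)$ is spanned by the scaling of $p(v^*)$. If $\Phi(\theta')=\Phi(\theta)$, Lemma 1 makes $P_{\theta'}(v^*,\cdot)$ proportional to $P_\theta(v^*,\cdot)$. They agree at $r=0$, so they are equal. $\square$

For bounded $s$ and $d=o(n/\log n)$, condition (2) still allows $(1-o(1))\mu$ bits.

### 3.2 The Limit on the Number of Latent States

Slightly above $\mu$ bits, even $P(V)$ can be lost, and it is lost at almost every distribution.

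**Theorem 3.** *Let $V_o=Y=\emptyset$ and $s_1=s_2$. Let $Pa_1=V\setminus\{V_1\}$, $Pa_2=V\setminus\{V_2\}$, and $Pa_i=\emptyset$ for $i\ge3$. If*

$$\log_2k>\mu+2s\sqrt\mu+2\log_2(2s),$$

*then $P(V)$ is recoverable at no generic $\theta$. In fact, every $p'$ sufficiently near $p$ with the same margin on $V_3,\dots,V_n$ is compatible with $\Phi(\theta)$.*

Proof: See Appendix 5.5.

**Corollary 1.** *Fix $s\ge2$. Consider graphs with $Y=\emptyset$ and $n$ partially observed $s$-state variables, without self-censoring and without edges between indicators. Let $k^*$ be the least $k$ for which generic recoverability of $P(V)$ fails in some such graph. Then*

$$\frac ns-O\big(\sqrt{n\log n}\big)\ \le\ \log_2k^*\ \le\ \frac ns+O\big(\sqrt n\big).$$

*Proof.* Apply Theorems 1 and 3 with $\mu=n/s$. $\square$

## 4 Conclusions

The absence of self-censoring suffices for recovering the joint, at almost every distribution, even when all missingness mechanisms share a latent cause. For bounded state spaces, the amount of confounding that every such graph tolerates is $\sum_i1/s_i$ bits, to first order.

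The guarantee is generic, which Example 1 shows to be unavoidable. It assumes that $k$ is known and that $P(V)$ is unrestricted. Our constants are not optimized, and (2) requires a little over two hundred binary variables before it admits $k=2$. Sharp bounds for small graphs and efficient estimators are not addressed here.

## 5 Appendix

### 5.1 Proof of Lemma 1

The map $\Phi$ is polynomial with rational coefficients. Let $\mathcal X$ be the Zariski closure of its image, an irreducible variety defined over $\mathbb Q$. We use two standard facts, valid in characteristic zero [12]: the singular points of $\mathcal X$ form a proper subvariety, and the largest rank of $d\Phi$ is $\dim\mathcal X$.

Since $\theta$ is generic, $\Phi(\theta)$ is a smooth point of $\mathcal X$, and the image of $d\Phi_\theta$ is the whole tangent space there. The image of $d\Phi_{\theta'}$ lies in that same tangent space. It contains $\mathcal O(\delta_v\otimes P_{\theta'}(v,\cdot))$, the derivative obtained by scaling $p'(v)$. $\square$

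### 5.2 Proof of Lemma 2

Choose $g_1,\dots,g_k$ in turn. At step $u$, let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $S_u$ and $\sum_{j<u}g_jS_j$.

Let $g$ be a tensor product of $m$ independent, uniformly chosen $2\times2$ signed permutation matrices. For one such matrix $h$ and any $2\times2$ matrix $A$, we have $\mathbb E\,hAh^\top=\frac12(\operatorname{tr}A)\,\mathrm{Id}$. Hence $\mathbb E\,g\Pi g^\top=2^{-m}(\operatorname{tr}\Pi)\,\mathrm{Id}$, and

$$\mathbb E\operatorname{tr}(g\Pi g^\top\Pi')\le(k-1)B^2/2^m<1.$$

If the ranges of two orthogonal projectors share a nonzero vector, the trace of their product is at least $1$. So some choice of $g$ keeps the sum direct.

Directness is the nonvanishing of some minor, which is a polynomial in the entries of the $2\times2$ factors. A nonzero polynomial has nonzero values arbitrarily near any point, in particular near the identity matrices. $\square$

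### 5.3 Two Facts about Functions on a Product Space

Let $\mathcal V$ be the state space of $V_m$. Let $E_i$ denote uniform averaging over $v_i$, and let $E_C=\prod_{i\in C}E_i$. The operators

$$\Pi_Z=\prod_{i\in Z}E_i\prod_{i\notin Z}(\mathrm{Id}-E_i),\qquad Z\subseteq[n],$$

are mutually orthogonal projectors that sum to the identity (the Hoeffding decomposition [7]). They satisfy $\Pi_ZE_M=\Pi_Z$ if $M\subseteq Z$, and $\Pi_ZE_M=0$ otherwise.

Let $\mathbf Z$ be a random set that contains each $i$ independently with probability $1/s_i$. Every diagonal entry of $\Pi_Z$ equals $\Pr(\mathbf Z=Z)$. The threshold in our theorems arises because $\mathbb E|\mathbf Z|=\mu$.

The next lemma is a form of the uncertainty principle [4].

**Lemma 4.** *Let $\Pi$ be an orthogonal projector whose diagonal entries are at most $\rho$. The functions in its range that vanish outside a set $X$ form a space of dimension at most $\rho|X|$.*

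*Proof.* If $f_1,\dots,f_j$ is an orthonormal basis of that space, then $j=\sum_{v\in X}\sum_af_a(v)^2\le\sum_{v\in X}\Pi(v,v)$. $\square$

Let $\mathcal H$ be the range of $\sum_{|Z|<t}\Pi_Z$. By Chernoff's bound, the diagonal entries of this projector are

$$\Pr(|\mathbf Z|<t)\le e^{-(\mu-t)^2/(2\mu)}\le B^{-4}.$$

By (2), the projector onto the functions that depend only on the coordinates in $Y$ also has diagonal entries at most $B^{-4}$.

**Lemma 5.** *Assume (2), and let $p>0$ be a function on $\mathcal V$ whose values are algebraically independent over $\mathbb Q$. Let $f_C\in\mathcal H$ for $|C|\le d$, and let $c$ depend only on the coordinates in $Y$. Suppose that*

$$\sum_{|C|\le d}\frac{f_C(v)}{(E_Cp)(v)}=c(v)\tag{7}$$

*for every $v$ at Hamming distance greater than $d$ from a point $v^*$. Then $c=0$ and every $f_C=0$.*

*Proof.* There are at most $(ns)^d\le B/2$ sets $C$, and a ball of radius $2d$ has at most $(ns)^{2d}\le B^2/4$ points.

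Let $X$ be the union of the supports of $c$ and the $f_C$, and suppose that $X\ne\emptyset$. By Lemma 4, each of these functions lies in a subspace defined over $\mathbb Q$ of dimension at most $|X|/B^4$. Consequently $|X|\ge B^4$, and the field $\mathbb F$ generated by all their values has transcendence degree at most $|X|/B^3$ over $\mathbb Q$.

Choose a maximal set $X'\subseteq X$ of points at distance greater than $2d$ from one another and from $v^*$. The balls of radius $2d$ around $X'\cup\{v^*\}$ cover $X$, so

$$|X'|\ge4|X|/B^2-1\ge|X|/B^2.$$

Fix $v\in X'$. The linear forms $p\mapsto(E_Cp)(v)$ have different supports, so their reciprocals and the constant $1$ are linearly independent rational functions. The coefficients in (7) are not all zero at $v$. After clearing denominators, (7) is therefore a nontrivial polynomial relation over $\mathbb F$ among the values of $p$ within distance $d$ of $v$.

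These neighborhoods are disjoint for different $v\in X'$. So $\mathbb F(p)$ has transcendence degree at most $|\mathcal V|-|X'|$ over $\mathbb F$. Over $\mathbb Q$, its transcendence degree is then at most

$$|\mathcal V|-|X|/B^2+|X|/B^3<|\mathcal V|.$$

This contradicts the assumption on $p$. $\square$

### 5.4 Proof of Lemma 3

**Choice of $\theta_0$.** Take $w\equiv1/k$, and let $p>0$ have algebraically independent values. For positive probability vectors $a_{iu}$ put

$$a_u(r)=\prod_ia_{iu}(r_i),\qquad b_{Cu}=\prod_{i\in C}a_{iu}(1),\qquad \psi_{Cu}(M)=\frac{a_u(M)\,\mathbf 1[C\subseteq M]}{k\,b_{Cu}}.$$

We choose the $a_{iu}$ so that the following holds.

$(\ast)$ For every $Z$ with $|Z|\ge t$, the functions $\psi_{Cu}$ with $C\subseteq Z$, $|C|\le d$ and $u\le k$ are linearly independent on $\{M:M\subseteq Z\}$.

For a fixed $u$ these functions are independent. They span the tensors obtained from $\bigotimes_{i\in Z}a_{iu}$ by replacing at most $d$ factors with arbitrary vectors. This space has dimension at most $B$, and applying invertible matrices to the $a_{iu}$ transforms it by their tensor product. By (3) and Lemma 2, the independence required for any one $Z$ holds for some choice of the $a_{iu}$. A generic choice works for all $Z$ at once.

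**Form of a score.** Let $(\dot\theta,\xi)\in\mathcal K_{v^*}(\theta_0)$, and suppose first that $V_o=\emptyset$. The term $\dot\pi_i/\pi_i$ of the score involves only the indicators in $F_i$, and none of the variables $V_j$ with $j\in F_i$. The score can therefore be written as

$$\sum_{|C|\le d}g_{Cu}(v_{-C})\,r_C/b_{Cu}.$$

Its mean under $a_u$ is $\dot p/p+\dot w/w$, because $\prod_i\pi_i$ always sums to one over $r$. Thus

$$\sum_Cg_{Cu}=\dot p/p+c_u,\tag{8}$$

where $c_u$ depends only on $Y$. Writing $\delta=\delta_{v^*}$, membership in $\mathcal K_{v^*}(\theta_0)$ says that

$$\sum_{C,u}\psi_{Cu}(M)\,E_M(p\,g_{Cu})=\xi(M)\,E_M\delta\qquad\text{for all }M.$$

Summing over $v$ gives $\xi=\sum_{C,u}x_{Cu}\psi_{Cu}$, where $x_{Cu}=\sum_vp(v)g_{Cu}(v)$. Define

$$h_{Cu}=g_{Cu}\,E_Cp-x_{Cu}\,E_C\delta,\tag{9}$$

which does not depend on $v_C$. Since $\psi_{Cu}(M)=0$ unless $C\subseteq M$, we obtain

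$$\sum_{C,u}\psi_{Cu}(M)\,E_Mh_{Cu}=0\qquad\text{for all }M.\tag{10}$$

**Each $h_{Cu}$ lies in $\mathcal H$.** Let $|Z|\ge t$. Apply $\Pi_Z$ to (10) for every $M\subseteq Z$. By $(\ast)$, $\Pi_Zh_{Cu}=0$ whenever $C\subseteq Z$. For $C\not\subseteq Z$ the same holds because $h_{Cu}=E_Ch_{Cu}$.

**Each $h_{Cu}$ vanishes.** Subtract (8) for two classes $u,u'$ and use (9):

$$\sum_C\frac{h_{Cu}-h_{Cu'}+(x_{Cu}-x_{Cu'})E_C\delta}{E_Cp}=c_u-c_{u'}.\tag{11}$$

The terms with $\delta$ vanish at distance greater than $d$ from $v^*$. Lemma 5 shows that $c_u=c_{u'}$ and that $h_{Cu}=h_C$ does not depend on $u$.

We now use induction on $|M|$, as in the identification of models without self-censoring [11, 13]. Let $|M|\le d$, and suppose that $h_C=0$ for all $C\subsetneq M$. Then (10) reads $\big(\sum_u\psi_{Mu}(M)\big)h_M=0$. The coefficient is positive, so $h_M=0$.

**The numbers $x_{Cu}$ do not depend on $u$.** Suppose that $x_{Cu}\ne x_{Cu'}$, and take $C$ maximal with this property. Evaluate (11) at a point that differs from $v^*$ exactly on $C$. Exactly one term on the left is nonzero, while the right side is zero. This is a contradiction.

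By (9), $g_{Cu}=x_{Cu}E_C\delta/E_Cp$. This is a multiple of $\mathbf 1[v_{-C}=v^*_{-C}]$ that does not depend on $u$, which proves (4).

If $V_o\ne\emptyset$, apply the argument within each stratum of $V_o$. In a stratum that does not contain $v^*$, use $\xi=0$ and any reference point. There $(\ast)$ with $Z=[n]$ gives $x_{Cu}=0$, so the score vanishes, as (4) requires. $\square$

### 5.5 Proof of Theorem 3

Let $\theta$ be generic and write $z=(v_3,\dots,v_n)$. In this subsection $M$, $Z$ and $\mathbf Z$ are subsets of $\{3,\dots,n\}$. Put $a_u(M)=w(u)\prod_{i\ge3}\pi_i(r_i\mid u)$. Let $\mathcal T$ be the span of all functions $(z,u)\mapsto a_u(M)f(z_{-M})$.

**Step 1: few elements of $\mathcal T$ have a given support.** We claim that the elements of $\mathcal T$ supported in a set $X$ form a space of dimension at most $\rho|X|$, where

$$\rho=\mathbb E\min\big(1,\,2^{|\mathbf Z|}/k\big).$$

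For $\varphi\in\mathcal T$, each vector $(\Pi_Z\varphi)(z,\cdot)$ is a combination of the $2^{|Z|}$ vectors $(a_u(M))_u$ with $M\subseteq Z$. Product distributions span $(\mathbb R^2)^{\otimes|Z|}$. By the rank principle, any $2^{|Z|}$ rows of the matrix $(a_u(M))_{u,\,M\subseteq Z}$ are therefore independent. Hence, if $\varphi(\cdot,u)=0$ for at least $2^{|Z|}$ classes, then $\Pi_Z\varphi=0$.

Number the classes so that the sections $X_u=\{z:(z,u)\in X\}$ have nondecreasing size. If $\varphi(\cdot,u)=0$ for all $u<j$, then $\varphi(\cdot,j)$ lies in the range of $\sum_{2^{|Z|}\ge j}\Pi_Z$. This projector has diagonal entries $\rho_j=\Pr(2^{|\mathbf Z|}\ge j)$.

Applying Lemma 4 for $j=1,\dots,k$ in turn bounds the dimension by $\sum_j\rho_j|X_j|$. The $\rho_j$ are nonincreasing and have average $\rho$, so Chebyshev's sum inequality proves the claim.

Both the mean and the variance of $|\mathbf Z|$ are at most $\mu$. The assumption on $k$ therefore gives

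$$\rho\le\Pr\big(|\mathbf Z|>\mu+2s\sqrt\mu\big)+\frac{2^{\mu+2s\sqrt\mu}}{k}<\frac1{4s^2}+\frac1{4s^2}=\frac1{2s^2}.\tag{12}$$

**Step 2: the two mechanisms can absorb a change in $p$.** Let $\alpha=\pi_1(0\mid v_2,z,u)$ and $\beta=\pi_2(0\mid v_1,z,u)$. Hold $w$, $\pi_3,\dots,\pi_n$ and the margin $p(z)$ fixed. By inclusion and exclusion over $R_1,R_2$, the observed distribution is determined by the orthogonal projections onto $\mathcal T$ of the following functions of $(z,u)$:

$$K_{v_1\cdot}=\sum_{v_2}p\,\alpha,\qquad K_{\cdot v_2}=\sum_{v_1}p\,\beta,\qquad K_{v_1v_2}=p\,\alpha\beta.$$

There are $s_1^2+2s_1\le2s^2$ of them. We show that the map from $(\alpha,\beta)$ to this tuple of projections has a surjective differential.

If it does not, there are $\varphi_{v_1\cdot},\varphi_{\cdot v_2},\varphi_{v_1v_2}\in\mathcal T$, not all zero, such that at every $(z,u)$

$$\sum_{v_1}p\,(\varphi_{v_1\cdot}+\varphi_{v_1v_2}\beta)=0\ \text{ for all }v_2,\qquad \sum_{v_2}p\,(\varphi_{\cdot v_2}+\varphi_{v_1v_2}\alpha)=0\ \text{ for all }v_1.\tag{13}$$

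Let $X\ne\emptyset$ be the union of their supports, and let $\mathbb F_0=\mathbb Q(p,w,\pi_3,\dots,\pi_n)$. The space $\mathcal T$ is defined over $\mathbb F_0$. By Step 1 and (12), the field $\mathbb F$ generated over $\mathbb F_0$ by the values of the $\varphi$'s has transcendence degree at most $2s^2\rho|X|<|X|$ over $\mathbb F_0$.

The square matrices $p(\cdot,\cdot,z)$ are invertible, since $\theta$ is generic. So at each $(z,u)\in X$ some $\varphi_{v_1v_2}$ is nonzero, for otherwise (13) would make all the $\varphi$'s vanish there. Thus (13) gives, for each $(z,u)\in X$, a nontrivial affine relation over $\mathbb F$ among the numbers $\beta(\cdot,z,u)$.

These $|X|$ relations involve disjoint sets of values of $\beta$, and those values are algebraically independent over $\mathbb F_0$. Hence $\mathbb F$ has transcendence degree at least $|X|$ over $\mathbb F_0$, a contradiction.

The differential is therefore surjective. By the implicit function theorem, for every $p'$ near $p$ with $p'(z)=p(z)$, there are $\alpha',\beta'$ near $\alpha,\beta$ that give the same projections, and hence the same observed distribution. $\square$
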